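# Entropy-MCMC Revisited: A Corrected Convergence Bound without Stochastic Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-MCMC runs stochastic gradient Langevin dynamics on a model parameter coupled to a guiding variable. Its main guarantee, Theorem 1 of Li and Zhang (2024), is a 2-Wasserstein bound for strongly convex losses. However, that theorem is false as printed: a quadratic loss violates it after one iteration, at every admissible step size. We correct the curvature constants and give a short, self-contained proof of the corrected theorem. Specifically, we compare each update with one deterministic Hamiltonian trajectory, so that Taylor's formula bounds the discretization error. The proof uses no diffusion process and no moment bound on the gradient, and it lowers the constant $1.65$ to $\sqrt2/3$. A longer calculation with the same coupling recovers both printed error terms exactly. Only the contraction factor and the step size limit then differ from the printed statement, and we show that both changes are necessary.

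## 1 Introduction

Sampling from flat regions of a posterior is one way to improve generalization in Bayesian deep learning. Entropy-MCMC (EMCMC), proposed by Li and Zhang (2024), attaches a guiding variable $\theta_a$ to the parameter $\theta\in\mathbb R^d$ and targets

$$\pi_{\rm joint}\propto e^{-U},\qquad U(\theta,\theta_a)=f(\theta)+\frac1{2\eta}|\theta-\theta_a|^2 .$$

Let $f$ be $m$-strongly convex and $M$-smooth, let $\sigma^2$ bound the variance of the stochastic gradient, and let $\mu_K$ be the law of the $K$-th iterate. For $m\le1/\eta\le M$ and step size $\alpha\le2/(m+M)$, their main theorem asserts that

$$\mathcal W_2(\mu_K,\pi_{\rm joint})\le(1-\alpha m)^K\,\mathcal W_2(\mu_0,\pi_{\rm joint})+1.65\frac Mm\sqrt{2\alpha d}+\frac{\sigma^2\sqrt{2\alpha d}}{1.65M+\sigma\sqrt m}.\tag{1}$$

(The first term is printed with $\pi$. We read it as $\pi_{\rm joint}$, since $\mu_0$ is a law on $\mathbb R^{2d}$.)

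Their argument has two steps. Their Lemma 2 claims that $U$ is again $m$-strongly convex and $M$-smooth. Theorem 4 of Dalalyan and Karagulyan (2019), which contains the analytic work, is then applied to $U$. However, the lemma is derived by row-reducing the Hessian, and row reduction changes eigenvalues. Both the lemma and Eq. 1 are false, so **the literal statement cannot be proved**. What the argument supports is Eq. 1 with $(m,M)$ replaced by the true curvature constants $(\lambda,\Lambda)$ of $U$.

In this paper, we prove that corrected statement from first principles, and then determine how much of the printed one survives. We contribute the following:

- We give an elementary proof of the corrected bound, with a smaller constant and for all $\alpha<2/\Lambda$ (Theorem 1). It also reproves the theorem of Dalalyan and Karagulyan. The whole proof is Appendices C.1–C.3.
- We show that Eq. 1 holds with both error terms unchanged once $1-\alpha m$ is replaced by $1-\alpha\lambda$ and $\alpha\le2/(\lambda+\Lambda)$ (Theorem 2).
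- We disprove Eq. 1 and show that our contraction factor is optimal (Theorem 3).

## 2 Related Works

**Wasserstein Bounds for Langevin Algorithms.** Durmus and Moulines (2019) and Dalalyan (2017) coupled the algorithm to a Langevin diffusion, and Dalalyan and Karagulyan (2019) treated general inaccurate gradients in this way. We keep their outline, in which a contracting gradient step absorbs a local error measured at equilibrium. Durmus et al. (2019) improved the dependence on the condition number through optimization over measures, and Dalalyan and Karagulyan (2026) sharpened this with a short diffusion argument. Pedrotti and Whalley (2026) obtained a bias of first order in the step size. Paulin and Whalley (2026) and Xiong and Rao (2026) extended it to noisy gradients under further assumptions. Appendix B compares these works with ours.

**Hamiltonian Monte Carlo.** It is classical that a Langevin update is one leapfrog step with a fresh velocity (Neal, 2011), and unified analyses of the two methods exist (Gouraud et al., 2022; Camrud et al., 2023). Comparing an integrator with the exact Hamiltonian flow started at equilibrium is also an established way to bound bias (Monmarché, 2021; Durmus and Eberle, 2021; Chen et al., 2026). Neither idea is ours. Our observation is that, for a single step, they combine with the contraction of gradient descent to give the entire bound in a few lines, with no loss in the step size range.

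## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The distance $\mathcal W_2(\mu,\nu)$ is the infimum of $\|X-Y\|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.

**Entropy-MCMC.** Put $p=2d$. EMCMC applies stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) to $Z=(\theta,\theta_a)\in\mathbb R^p$, updating both blocks simultaneously:

$$Z_{k+1}=G(Z_k)-\alpha\zeta_k+\sqrt{2\alpha}\,\epsilon_k,\qquad G(z)=z-\alpha\nabla U(z).\tag{2}$$

Here $\zeta_k$ is the error of the mini-batch gradient, and $\epsilon_k\sim\mathcal N(0,I_p)$ is independent of $(Z_k,\zeta_k)$.

**Hamiltonian Flow.** Suppose that $\nabla U$ is Lipschitz and $e^{-U}$ is integrable. The flow of $\dot y=v,\ \dot v=-\nabla U(y)$ conserves the energy $U(y)+|v|^2/2$. It also preserves volume, by Liouville's theorem (Arnold, 1989, §16). Hence it preserves the probability density proportional to $e^{-U(y)-|v|^2/2}$. Appendix A recalls the proof.

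## 4 Hamiltonian Coupling

### 4.1 From a Langevin Step to a Trajectory

Set $T=\sqrt{2\alpha}$. An update with the exact gradient sends $y$ to $y+T\epsilon-\frac{T^2}2\nabla U(y)$. This is the second-order Taylor polynomial of the trajectory that starts at $y$ with velocity $\epsilon$. The trajectory preserves the target exactly, so the only error is the Taylor remainder.

**Lemma 1.** *Let $\nabla U$ be $\Lambda$-Lipschitz on $\mathbb R^p$. Let $Y$ have density proportional to $e^{-U}$, and let $\epsilon\sim\mathcal N(0,I_p)$ be independent of $Y$. Then there are functions $Y'$ and $R$ of $(Y,\epsilon)$ such that $Y'$ has the same law as $Y$ and*

$$G(Y)+\sqrt{2\alpha}\,\epsilon=Y'+R,\qquad\|R\|\le\delta:=\frac{\alpha\Lambda}3\sqrt{2\alpha p}.$$

### 4.2 Tracking the Target

Given a draw $Y$ from the target that is close to $Z_k$, we use the algorithm's own noise $\epsilon_k$ as the initial velocity. The endpoint $Y'$ is then a draw from the target that is close to $Z_{k+1}$.

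The saving over a diffusion comes from the velocity. It is standard Gaussian at every time, so the trajectory moves at most $t\sqrt p$ in root mean square during time $t$. There is no separate drift term to estimate, and no step size condition is needed to absorb one.

## 5 Theoretical Analysis

We work under the assumptions of Li and Zhang (2024). Unbiasedness is used in their proof, and we list it explicitly.

**Assumption 1.** *The loss is twice differentiable, with $mI\preceq\nabla^2f\preceq MI$ and $m>0$.*

**Assumption 2.** *The gradient errors satisfy $\mathbb E[\zeta_k\mid Z_k]=0$ and $\|\zeta_k\|\le\sigma$.*

We first identify the curvature of the joint energy. Write $c=1/\eta$ and define

$$\ell_\pm(h)=c+\frac h2\pm\sqrt{c^2+\frac{h^2}4},\qquad\lambda=\ell_-(m),\qquad\Lambda=\ell_+(M),\qquad\rho=\max\{1-\alpha\lambda,\ \alpha\Lambda-1\}.$$

**Lemma 2.** *Under Assumption 1, $\lambda I\preceq\nabla^2U\preceq\Lambda I$, and $G$ is $\rho$-Lipschitz.*

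Lemmas 1 and 2 give the convergence bound.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\eta>0$, $0<\alpha<2/\Lambda$ and $K\ge0$,*

$$\mathcal W_2(\mu_K,\pi_{\rm joint})\le\rho^K\,\mathcal W_2(\mu_0,\pi_{\rm joint})+B,\qquad B^2=\frac{\delta^2}{(1-\rho)^2}+\frac{\alpha^2\sigma^2}{1-\rho}.\tag{3}$$

*If $\alpha\le2/(\lambda+\Lambda)$, then $\rho=1-\alpha\lambda$ and $B^2=\frac29(\Lambda/\lambda)^2\alpha p+\alpha\sigma^2/\lambda$. In particular,*

$$\mathcal W_2(\mu_K,\pi_{\rm joint})\le(1-\alpha\lambda)^K\,\mathcal W_2(\mu_0,\pi_{\rm joint})+1.65\frac\Lambda\lambda\sqrt{2\alpha d}+\frac{\sigma^2\sqrt{2\alpha d}}{1.65\Lambda+\sigma\sqrt\lambda},\tag{4}$$

*and the same holds with $\sqrt2/3$ in place of $1.65$.*

Eq. 4 is what the original argument yields once its lemma is repaired. When $m\le1/\eta\le M$, the definitions give

$$\frac{3-\sqrt5}2\,m\le\lambda<\frac m2,\qquad m+M<\Lambda\le\frac{3+\sqrt5}2\,M.\tag{5}$$

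So the constants $(m,M)$ claimed in the original lemma are off by bounded factors. The qualitative conclusion of Li and Zhang, that the guarantee for EMCMC matches the one for SGLD up to constants, therefore stands.

Since $\Lambda/\lambda>2M/m$, the discretization term in Eq. 4 is larger than the printed one. A closer look at the remainder $R$ removes this loss.

**Theorem 2.** *Under Assumptions 1 and 2, if $m\le1/\eta\le M$ and $0<\alpha\le2/(\lambda+\Lambda)$, then for every $K\ge0$,*

$$\mathcal W_2(\mu_K,\pi_{\rm joint})\le(1-\alpha\lambda)^K\,\mathcal W_2(\mu_0,\pi_{\rm joint})+1.65\frac Mm\sqrt{2\alpha d}+\frac{\sigma^2\sqrt{2\alpha d}}{1.65M+\sigma\sqrt m}.$$

All proofs are in Appendix C. Our claim of simplicity concerns Theorem 1. Theorem 2 takes about one more page, and it goes beyond what the repaired original argument gives.

## 6 Synthetic Examples

Take $d=1$, $f(\theta)=\theta^2/2$ and $m=M=\eta=\alpha=1$. Exact gradients satisfy Assumption 2 with $\sigma=1$, and the right side of Eq. 1 is then below $3$ for all $K\ge1$. Starting from $\theta=\theta_a=1$, the means of the iterates are

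$$(1,1),\ (0,1),\ (1,0),\ (-1,1),\ (2,-1),\ (-3,2),\ (5,-3),\ \dots$$

They grow like the Fibonacci numbers. The target is centered, so $\mathcal W_2(\mu_5,\pi_{\rm joint})\ge\sqrt{13}>3$. Smaller steps do not rescue the statement.

**Theorem 3.** *Fix $d\ge1$, $0<m\le1/\eta\le M$ and $\alpha,\sigma>0$. Run EMCMC with exact gradients on $f(\theta)=h|\theta|^2/2$, where $h\in\{m,M\}$, from $\theta=\theta_a=re_1$ with $r>0$.*

1. *If $\alpha\le2/(m+M)$ and $h=m$, then Eq. 1 fails at $K=1$ for all large $r$.*
2. *If $\alpha=2/(m+M)$ and $h=M$, then $\mathcal W_2(\mu_K,\pi_{\rm joint})\to\infty$.*
3. *If constants $q,C,C'\ge0$ satisfy $\mathcal W_2(\mu_K,\pi_{\rm joint})\le Cq^K\mathcal W_2(\mu_0,\pi_{\rm joint})+C'$ for both values of $h$ and all $r$ and $K$, then $q\ge\rho$.*

By part 3, no contraction factor below $1-\alpha\lambda$ is possible, and $1-\alpha\lambda$ is possible only when $\alpha\le2/(\lambda+\Lambda)$. Both differences between Theorem 2 and Eq. 1 are therefore necessary.

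## 7 Conclusion and Discussion

The convergence theorem for Entropy-MCMC needs a slower contraction factor and a smaller step size limit, while its error terms can be kept. The corrected bound follows from Liouville's theorem, Taylor's formula and the contraction of gradient descent. We have not examined the separate bounds that Li and Zhang give for Entropy-SGD and Entropy-SGLD. We also do not claim that the error terms are optimal, since better ones are known for smaller steps.

## Appendix A: Details of the Flow

We recall the textbook facts used in Section 3. The field $(v,-\nabla U(y))$ is Lipschitz, so its flow $\Phi_t$ is a bijection defined for all $t$. The energy has time derivative $\nabla U\cdot v-v\cdot\nabla U=0$. If $U$ is $C^2$, the logarithmic derivative of $\det D\Phi_t$ equals the divergence of the field, which is zero. Hence $\Phi_t$ preserves volume.

If $\nabla U$ is only Lipschitz, mollify $U$. The gradients converge uniformly and keep their Lipschitz constant, so the flows and their inverses converge uniformly by Grönwall's inequality. The identity $\int\phi\circ\Phi_t=\int\phi$, for continuous $\phi$ of compact support, then passes to the limit.

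## Appendix B: Detailed Comparison with Related Works

### B.1 Comparison with the Original Route

The original route includes the proof of Theorem 4 of Dalalyan and Karagulyan (2019). That proof and ours share the contraction of $G$ and the orthogonality of the gradient noise. The other steps differ as follows.

| Step | Dalalyan and Karagulyan (2019) | This paper |
|---|---|---|
| Reference dynamics | Stochastic differential equation | Ordinary differential equation |
| Invariance of the target | Stationarity theorem for the diffusion | Conservation of energy and volume |
| Displacement | Brownian term plus drift term | One Gaussian velocity |
| Bound on $\mathbb E\lvert\nabla U\rvert^2$ | Separate lemma | Not needed |
| Solving the recursion | Separate lemma | Convexity of the square |
| Constant | $7\sqrt2/6\approx1.65$ | $\sqrt2/3\approx0.47$ |

No generality is lost. Appendix C.3 uses only that $\nabla U$ is $\Lambda$-Lipschitz and $G$ is $\rho$-Lipschitz, so it applies to any $\lambda$-strongly convex, $\Lambda$-smooth potential. If the noise has a bias with $\|\mathbb E[\zeta_k\mid Z_k]\|\le\beta$, the proof runs with $\delta+\alpha\beta$ in place of $\delta$. For $\alpha\le2/(\lambda+\Lambda)$ this increases $B$ by at most $\beta/\lambda$, which is the bias term in their theorem.

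### B.2 Comparison with Recent Analyses

The short proof of Dalalyan and Karagulyan (2026) rests on three auxiliary lemmas, one of which uses the Langevin diffusion. Its convergence bound is for exact gradients and $\alpha\le1/\Lambda$, as is the bound of Pedrotti and Whalley (2026). Paulin and Whalley (2026) also require $\alpha\le1/\Lambda$, together with a mean-square Lipschitz condition on the noise. Xiong and Rao (2026) require $\alpha\le1/(\lambda+\Lambda)$ and sub-Gaussian noise.

These results have better dependence on the step size or the condition number than ours. As stated, none covers the range $\alpha\le2/(\lambda+\Lambda)$ under Assumption 2 alone.

## Appendix C: Proof of Theorems

Throughout, $T=\sqrt{2\alpha}$ and $w_k=\mathcal W_2(\mu_k,\pi_{\rm joint})$. We may assume that $w_0<\infty$.

### C.1 Lemma 1

*Proof.* Solve $\ddot Y_t=-\nabla U(Y_t)$ with $Y_0=Y$ and $\dot Y_0=\epsilon$, and put $Y'=Y_T$. The flow preserves the law of $(Y,\epsilon)$. Hence $Y'$ has the law of $Y$, and $\|\dot Y_t\|=\sqrt p$ for all $t$, which gives $\|Y_t-Y\|\le t\sqrt p$. By Taylor's formula,

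$$R:=Y+T\epsilon-\frac{T^2}2\nabla U(Y)-Y_T=\int_0^T(T-t)\big(\nabla U(Y_t)-\nabla U(Y)\big)\,dt.\tag{6}$$

Therefore $\|R\|\le\Lambda\sqrt p\int_0^T(T-t)\,t\,dt=\Lambda\sqrt p\,T^3/6=\delta$. ∎

### C.2 Lemma 2

*Proof.* The matrix

$$H_h=\begin{pmatrix}(h+c)I&-cI\\-cI&cI\end{pmatrix}$$

has eigenvalues $\ell_\pm(h)$, and Assumption 1 gives $H_m\preceq\nabla^2U\preceq H_M$. So the spectrum of $\nabla^2U$ lies in $[\lambda,\Lambda]$, and the Jacobian $I-\alpha\nabla^2U$ of $G$ has operator norm at most $\rho$. ∎

### C.3 Theorem 1

*Proof.* Take any coupling of $Z_k$ with $Y\sim\pi_{\rm joint}$, generating $Y$ from $Z_k$ and fresh randomness. Apply Lemma 1 to $(Y,\epsilon_k)$. By Eq. 2,

$$Z_{k+1}-Y'=\big[G(Z_k)-G(Y)+R\big]-\alpha\zeta_k .$$

The bracket is a function of $(Z_k,Y,\epsilon_k)$, and $\zeta_k$ has mean zero given these variables. The two terms are thus orthogonal. Since $Y'\sim\pi_{\rm joint}$,

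$$w_{k+1}^2\le\|G(Z_k)-G(Y)+R\|^2+\alpha^2\sigma^2.\tag{7}$$

Using Lemmas 1 and 2 and taking the infimum over couplings, we get

$$w_{k+1}\le\psi(w_k),\qquad\psi(w)=\sqrt{(\rho w+\delta)^2+\alpha^2\sigma^2}.$$

Here $0<\rho<1$, and $\psi$ is increasing and $\rho$-Lipschitz on $[0,\infty)$. By convexity of the square,

$$\psi(B)^2\le\rho B^2+\frac{\delta^2}{1-\rho}+\alpha^2\sigma^2=B^2 .$$

So $w_k\le B+\rho^kw_0$ implies $w_{k+1}\le B+\rho^{k+1}w_0$, and Eq. 3 follows by induction.

If $\alpha\le2/(\lambda+\Lambda)$, then $1-\rho=\alpha\lambda$, which gives the stated value of $B$. Put $a=1.65(\Lambda/\lambda)\sqrt{\alpha p}$ and $s=\sigma\sqrt{\alpha p/\lambda}$. Then

$$B\le\sqrt{a^2+s^2}=a+\frac{s^2}{a+\sqrt{a^2+s^2}}\le a+\frac{s^2}{a+s},$$

which is Eq. 4. The same line holds with $\sqrt2/3$ in place of $1.65$. ∎

### C.4 Theorem 2

Only the conditional mean of $R$ enters the cross term in Eq. 7, so we estimate it separately. This is the usual device of mean-square analysis, due to Milstein; see Li, Zha and Tao (2022).

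*Proof.* Here $\rho=1-\alpha\lambda$. Set

$$x=\frac mc\in(0,1],\qquad u=\frac Mm\sqrt{2\alpha d},\qquad a=1.65u,\qquad s=\sigma\sqrt{\frac{2\alpha d}m},\qquad y=a+\frac{s^2}{a+s}.$$

The claim is $w_K\le y+\rho^Kw_0$. We write $|\cdot|_F$ for the Frobenius norm.

**Size of the remainder.** We have $|\nabla^2U|_F^2\le d\big((M+c)^2+3c^2\big)\le7M^2d$. The velocity $\dot Y_t$ is standard Gaussian and independent of $Y_t$. Hence $\frac d{dt}\nabla U(Y_t)=\nabla^2U(Y_t)\dot Y_t$ has root mean square at most $M\sqrt{7d}$. Eq. 6 and $T^3/6=\alpha T/3$ give

$$\|R\|^2\le\tfrac79(\alpha mu)^2.\tag{8}$$

**Mean of the remainder.** Write $\nabla U(z)=Hz+g(z)$ with $H=H_{(m+M)/2}$. The function $g$ depends only on $\theta$ and is $\frac{M-m}2$-Lipschitz, so

$$\|g(Y_t)-g(Y)\|\le\tfrac12(M-m)\,t\sqrt d .$$

Integration by parts gives $\mathbb E[\nabla U(Y)\nabla U(Y)^\top]=\mathbb E\nabla^2U(Y)\preceq\Lambda I$. Thus $\|H\nabla U(Y_\tau)\|\le\sqrt\Lambda\,|H|_F$ for every $\tau$. Since $Y_t-Y=t\epsilon-\int_0^t(t-\tau)\nabla U(Y_\tau)\,d\tau$ and $\mathbb E[\epsilon\mid Y]=0$,

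$$\big\|\mathbb E[H(Y_t-Y)\mid Y]\big\|\le\tfrac12t^2\sqrt\Lambda\,|H|_F .$$

Insert both estimates into Eq. 6 and use $T\sqrt\Lambda\le2$:

$$\|\mathbb E[R\mid Y]\|\le\frac{T^3}{12}(M-m)\sqrt d+\frac{T^4}{24}\sqrt\Lambda\,|H|_F\le\frac{\alpha T}6\Big((M-m)\sqrt d+|H|_F\Big).$$

The triangle inequality in $\mathbb R^2$ gives $|H|_F/\sqrt d\le|(M+c,\sqrt3c)|\le M-c+\sqrt7c$. Therefore

$$M-m+|H|_F/\sqrt d\le2M+(\sqrt7-1-x)c\le(3.65-x)M .$$

Since $\ell_-(m)\ell_+(m)=mc$, we also have $m/\lambda=1+x/2+\sqrt{1+x^2/4}\le2+5x/8$. Combining these bounds,

$$\|\mathbb E[R\mid Y]\|\le(1-\rho)\,b,\qquad b:=\tfrac16\big(2+\tfrac58x\big)(3.65-x)\,u.\tag{9}$$

**The recursion.** The step size condition gives

$$\frac\alpha{1-\rho^2}=\frac1{\lambda(2-\alpha\lambda)}\le\frac12\Big(\frac1\lambda+\frac1\Lambda\Big).$$

Using $\Lambda\ge\ell_+(m)$, and the step size condition once more, we deduce

$$\frac\alpha{1-\rho^2}\le\frac{m+2c}{2mc}\le\frac3{2m},\qquad\frac{\alpha^2}{1-\rho^2}\le\frac1{\lambda\Lambda}\le\frac1{mc}.$$

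With Eq. 8, this yields $\|R\|^2+\alpha^2\sigma^2\le(1-\rho^2)v$, where $v=\frac79xu^2+\frac34s^2$.

Now expand the square in Eq. 7. Since $\epsilon_k$ is independent of $(Z_k,Y)$, we have $\mathbb E[R\mid Z_k,Y]=\mathbb E[R\mid Y]$. So Eq. 9 and the infimum over couplings give

$$w_{k+1}^2\le\rho^2w_k^2+2\rho(1-\rho)\,b\,w_k+(1-\rho^2)v.\tag{10}$$

**Solving the recursion.** From $x^2\ge2x-1$ and $x\le1$,

$$a-b=\frac u6\Big(2.6-\frac9{32}x+\frac58x^2\Big)\ge\frac u6\Big(1.975+\frac{31}{32}x\Big)\ge0.49\,xu .$$

Thus $y\ge a\ge b$. Since $1.65\cdot0.49>7/9$ and $a^2+as+s^2\ge\frac34(a+s)^2$,

$$y(y-b)\ge a(a-b)+y(y-a)\ge\frac79xu^2+s^2\,\frac{a^2+as+s^2}{(a+s)^2}\ge v .$$

Suppose that $w_k\le y+e$ with $e\ge0$. Eq. 10 and $2\rho(1-\rho)\le1-\rho^2$ give

$$w_{k+1}^2\le\rho^2e^2+2\rho e\big(\rho y+(1-\rho)b\big)+\rho^2y^2+(1-\rho^2)(by+v)\le(y+\rho e)^2 .$$

Induction, starting from $e=w_0$, completes the proof. ∎

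### C.5 Theorem 3

*Proof.* For these losses $\nabla U(z)=H_hz$, and $\pi_{\rm joint}$ is a centered Gaussian. The distance $\mathcal W_2$ dominates the distance between means. With $z_0=(re_1,re_1)$, we therefore have

$$w_K\ge|(I-\alpha H_h)^Kz_0|,\qquad w_0=\sqrt2\,r+o(1)\quad(r\to\infty).$$

For part 1, note that $0\le1-\alpha m<1$. The mean after one step is $((1-\alpha m)re_1,\,re_1)$, so $w_1\ge r\sqrt{(1-\alpha m)^2+1}$. The right side of Eq. 1 equals $\sqrt2(1-\alpha m)r+O(1)$, which is smaller for large $r$.

For the other parts, $H_hz_0=(hre_1,0)$ is not a multiple of $z_0$. So $z_0$ has a nonzero component in each of the two orthogonal eigenspaces of $H_h$. Hence, for some $\gamma>0$ independent of $r$ and $K$,

$$w_K\ge\gamma r\max_\pm|1-\alpha\ell_\pm(h)|^K .$$

If $\alpha=2/(m+M)$, then $\alpha\Lambda-1>1$ by Eq. 5, which proves part 2.

For part 3, choose $h=m$ if $\rho=1-\alpha\lambda$, and $h=M$ otherwise. Then $w_K\ge\gamma r\rho^K$. Dividing the assumed bound by $r$ and letting $r\to\infty$ gives $\gamma\rho^K\le\sqrt2\,Cq^K$ for all $K$. Hence $q\ge\rho$. ∎

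**Remark.** Li and Zhang specify simultaneous updates, as in Eq. 2. If their pseudocode is instead read as updating $\theta_a$ with the new $\theta$, the mean in part 1 becomes $\big((1-\alpha m)re_1,\,(1-\alpha^2m/\eta)re_1\big)$. Eq. 1 then still fails for every admissible $\alpha<\eta$.
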